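\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\newcommand{\pr}{{\mathbb P}}
\newcommand{\ep}{{\mathbb E}}
\newcommand{\KK}{{\mathcal{K}}}
\newcommand{\GG}{{\mathcal{G}}}
\newcommand{\EE}{{\mathcal{E}}}
\newcommand{\PP}{{\mathcal{P}}}
\newcommand{\var}{{\rm Var}}
\newcommand{\bin}{{\rm Bin}}
\newcommand{\po}{{\rm Po}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Exploiting overdispersion in group testing\\ with few tests per item}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
\noindent
We study the number $G$ of intruding items (false positives of the COMP algorithm) in group testing with $n$ items, $k\to\infty$ defectives and $T$ tests, when each item may enter at most $\gamma$ tests. The least possible mean of $G$ is then essentially $\mu=n(k\gamma/T)^\gamma$. We ask whether a design can make intruding items cluster, so that COMP succeeds more often than a Poisson law with this mean would allow. If $T\le n^{1-\epsilon}$ and $\mu\to m\in(0,\infty)$, we show that the best success probability over all designs tends to $e^{-m/4}$ for $\gamma=2$, but to $e^{-m}$ for $3\le\gamma=o(\log k/\log\log k)$. For $C\log k\le\gamma\le\min(k,\log n)/C$, with $C$ a large constant, clustering helps again: COMP can succeed with high probability using $0.98\gamma kn^{1/\gamma}$ tests, although every design of this size has $\ep G\to\infty$. We draw consequences for conservative two-stage testing with a fixed budget.
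\end{abstract}

\section{Introduction to the problem}

In group testing, which goes back to Dorfman \cite{dorfman} and is surveyed in \cite{survey}, we look for $k$ defective items in a population of $n$ by testing pools of items. A test is positive exactly when its pool contains a defective. The simplest way to read the results of $T$ pools chosen in advance is the COMP algorithm \cite{chan}, which clears every member of a negative pool and accuses everyone else. Its only mistakes are the `intruding' items, which are non-defective but lie in no negative pool. Their number $G$ decides whether COMP succeeds, and also how many individual tests are needed to complete the conservative two-stage algorithm of Aldridge \cite{aldridge}.

Yu, Daly and Johnson \cite{ydj} studied the distribution of $G$ under Bernoulli designs. They proved that the events that different items intrude are associated, so that $G$ is more dispersed than a binomial variable with the same mean, and they proposed a negative binomial approximation. They pointed out a cost of this overdispersion, namely that failures of COMP tend to be severe. It also has a benefit. If a given mean is spent on severe failures then there are fewer of them, and indeed a negative binomial variable is more likely to be zero than a Poisson variable with the same mean.

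This suggests the question that we study here. Can a designer create overdispersion on purpose, and so make COMP succeed more often than the smallest achievable mean would suggest? The difficulty is that the structure which makes intruding items cluster may also make them more numerous.

We work in the model of Gandikota, Grigorescu, Jaggi and Zhou \cite{ggjz}, in which each sample can be divided between at most $\gamma$ pools. The answer turns out to change twice as $\gamma$ grows. For $\gamma=2$, clustering halves the number of tests needed, and no design does better. For $3\le\gamma=o(\log k/\log\log k)$ it gains nothing: under every design, $G$ is asymptotically at least as large, in the stochastic order, as the Poisson variable with the least possible mean. (In both statements $k\to\infty$, and it suffices that $T\le n^{1-\epsilon}$.) When $\gamma$ lies between a large multiple of $\log k$ and a small multiple of $\log n$, clustering again saves a constant fraction of the tests. This last range is non-empty when $k=n^\theta$ for small fixed $\theta$. We do not settle the values of $\gamma$ between or above these ranges, and in particular we make no claim about unconstrained designs.

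Earlier results for arbitrary designs mostly concern the mean. M\'ezard and Toninelli \cite{mt} and Aldridge \cite{aldridge} bound $\ep G$ from below by the FKG inequality, and a related extremal problem is treated in \cite{agg,hmst}. A lower bound on the mean does not bound $\pr(G=0)$ from above. In our model, COMP with a random design has error probability at most $\delta$ using about $e\gamma k(n/\delta)^{1/\gamma}$ tests \cite[Theorem 4.2]{ggjz}. The best converse that we know is due to Gebhard {\em et al.} \cite[Theorems 3.1 and 3.2]{gebhard}. For $k=n^\theta$ and $\theta/(1-\theta)<\gamma\le(\log n)^{1-\Omega(1)}$, they show that every decoder needs asymptotically at least $\gamma k\max\{e^{-1}(n/k)^{1/\gamma},k^{1/\gamma}\}$ tests. Their second term comes from finding masked items in an arbitrary design when about $n/k$ or more are expected. Our converse works when only a bounded number are expected. For COMP it raises the lower bound by a factor of order at least $\min(k,n/k)^{1/\gamma}$, and it gives the exact constant.

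The paper is organised as follows. Section \ref{sec:notation} fixes notation and identifies the least possible mean. Section \ref{sec:main} presents the three main theorems, and Section \ref{sec:implications} converts them into numbers of tests for COMP and for the two-stage algorithm. Section \ref{sec:conc} lists what remains open. The longer proofs are in the appendices.

\section{Notation and definitions}\label{sec:notation}

\subsection{Group testing setup}

The defective set $\KK$ is a uniformly random set of $k$ of the $n$ items. A design is a list of $T$ tests, each of which is a set of items (possibly empty). We write $S_x$ for the set of tests containing item $x$. For a non-empty set $J$ of tests, $d_J$ is the number of items lying in all of them, so that $d_t$ is the size of test $t$ and $d_{st}$ is the overlap of tests $s$ and $t$. The design is {\em $\gamma$-divisible} if $|S_x|\le\gamma$ for every $x$. Two parameters appear throughout:
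\begin{equation}\label{eq:params}
\lambda=\frac{k\gamma}{T},\qquad\qquad \mu=n\lambda^\gamma .
\end{equation}

In asymptotic statements $k$, $\gamma$ and $T$ depend on $n$, and both $n$ and $k$ tend to infinity. Logarithms are natural. A maximum of a probability is taken over all $\gamma$-divisible designs with $T$ tests. Allowing random designs, independent of $\KK$, does not change such a maximum.

\subsection{Intruding and disguised items}

\begin{definition}
An item $x$ is {\em disguised} if every test containing it also contains a defective other than $x$. It is {\em intruding} if it is disguised and non-defective. We write $G$ for the number of intruding items.
\end{definition}

COMP succeeds exactly when $G=0$. We say that a new design {\em refines} an old one if, for every item $x$, each old test containing $x$ includes as a subset some new test containing $x$. An item which is disguised in a refinement is disguised in the old design too.

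One refinement will be used twice. Let $d=n\gamma/T$ and $\xi>0$. To {\em split at level $\xi$}, we divide each test $t$ into $\lceil \xi d_t/d\rceil$ nearly equal parts. Since $\sum_t d_t\le Td$, the result is a $\gamma$-divisible design with at most $(1+\xi)T$ tests, each of size at most $\lceil d/\xi\rceil$.

\subsection{The least possible mean}

In the {\em uniform design}, each item independently chooses $\gamma$ tests uniformly at random with replacement.

\begin{lemma}\label{lem:uniform}
If $\lambda\le1$ then, under the uniform design, $G$ is stochastically dominated by $\bin(n,\lambda^\gamma)$.
\end{lemma}
\begin{proof}
At most $k\gamma=\lambda T$ tests are positive. Given these, the non-defectives intrude independently, each with probability at most $\lambda^\gamma$.
\end{proof}

Our lower bounds all use the following convexity argument, of the kind found in \cite{aldridge,mt}.

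\begin{lemma}\label{lem:convex}
Let $\GG$ be a set of $n_1\ge1$ items in a $\gamma$-divisible design with at most $T'$ tests. If $0<\pi\gamma n_1/T'\le 1/e$, then
\[
\frac1{n_1}\sum_{x\in\GG}\sum_{t\in S_x}\log(\pi d_t)\ \ge\ \gamma\log\frac{\pi\gamma n_1}{T'} .
\]
\end{lemma}
\begin{proof}
Let test $t$ contain $f_t\le d_t$ items of $\GG$, and put $F=\sum_t f_t\le\gamma n_1$. The double sum is at least $\sum_t f_t\log(\pi f_t)\ge F\log(\pi F/T')$, by convexity. The last expression decreases in $F$ on $[0,\gamma n_1]$.
\end{proof}

\begin{proposition}\label{prop:mean}
If $\xi:=\max\{\sqrt\lambda,\sqrt{T/n},\gamma/k\}\le1/10$, then every $\gamma$-divisible design satisfies $\ep G\ge\mu e^{-20\gamma\xi}$.
\end{proposition}
\begin{proof} See Appendix \ref{app:mean}. \end{proof}

Under the hypotheses of Theorems \ref{thm:two} and \ref{thm:poisson} below we have $\gamma\xi\to0$, so the least possible mean is $(1+o(1))\mu$. The success probability to beat is therefore $e^{-\mu}$.

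\section{Main results}\label{sec:main}

\subsection{Two tests per item}

\begin{theorem}\label{thm:two}
Let $\gamma=2$, and suppose that $k\to\infty$, $T=o(n)$ and $\mu\to m\in(0,\infty)$. Then
\[
\max\pr(G=0)\to e^{-m/4}.
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:two}. \end{proof}

If we regard tests as vertices and items as edges, an asymptotically optimal design is a disjoint union of complete graphs. This is a variant of the design of disjoint grids in \cite{ggjz}. Nothing goes wrong until two defectives fall in the same component, and then four items typically intrude together.

\subsection{Optimality of the Poisson law}

One might expect larger $\gamma$ to allow larger clusters, and so a larger gain. Our main converse shows that already at $\gamma=3$ there is no gain at all.

\begin{theorem}\label{thm:poisson}
Fix $\epsilon\in(0,1)$, and suppose that
\begin{equation}\label{eq:range}
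k\to\infty,\qquad 3\le\gamma=o\left(\frac{\log k}{\log\log k}\right),\qquad T\le n^{1-\epsilon},\qquad \mu\le n^{1-\epsilon}.
\end{equation}
\begin{enumerate}
\item If $\mu\to m\in(0,\infty)$, then for each fixed integer $g\ge0$,
\[
\max\pr(G\le g)\to\pr(\po(m)\le g).
\]
\item If $\mu\to\infty$, then $\max\pr(G\le(1-\eta)\mu)\to0$ for each fixed $\eta\in(0,1)$.
\end{enumerate}
\end{theorem}

There is no assumption on the sizes or the overlaps of the tests. In the setting of the first part, no sequence of designs can have a negative binomial limit with mean $m$ and finite dispersion parameter $r$, since that law has mass $(1+m/r)^{-r}>e^{-m}$ at zero.

Both parts follow from one statement about thinning. Let each item be {\em selected} with probability $\sigma\in(0,1]$, independently of everything else, and let $G_\sigma$ count the selected intruding items.

\begin{proposition}\label{prop:thin}
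Suppose that \eqref{eq:range} holds and $\sigma\mu\to m\in(0,\infty)$. Then for each fixed $g$, every sequence of $\gamma$-divisible designs satisfies $\limsup\pr(G_\sigma\le g)\le\pr(\po(m)\le g)$.
\end{proposition}
\begin{proof} See Appendix \ref{app:thin}. \end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poisson}]
The first part follows from Lemma \ref{lem:uniform} and the case $\sigma=1$. For the second, fix $m$ and take $\sigma=m/\mu$. Given $G\le(1-\eta)\mu$, Markov's inequality shows that $G_\sigma\le(1-\eta/2)m$ with probability at least $\eta/2$. Hence
\[
\limsup\pr(G\le(1-\eta)\mu)\le\frac2\eta\,\pr\big(\po(m)\le(1-\eta/2)m\big),
\]
and we let $m\to\infty$.
\end{proof}

The proof of Proposition \ref{prop:thin} has to exclude two sources of clustering. The first is that two tests may share many items, so that they tend to be positive together. We remove this by repeatedly moving such a common part into a new test of its own. This refines the design, and the loss in the bound of Lemma \ref{lem:convex} is negligible. The second is that an item may share many tests with other items. We show that if this happened for many items, then some of them would be defective and COMP would almost surely fail. After these two steps, the Stein--Chen method applies.

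\subsection{Block designs}

Clustering becomes useful again when $\gamma$ is a large multiple of $\log k$.

\begin{theorem}\label{thm:block}
There is an absolute constant $C$ such that the following hold as $k\to\infty$.
\begin{enumerate}
\item If $\gamma\ge C\log k$ and $\lambda\le1/C$, then $\max\pr(G\le\mu e^{-0.022\gamma})\to1$.
\item If $C\log k\le\gamma\le\min(k,\log n)/C$ and $T=\lfloor0.98\gamma kn^{1/\gamma}\rfloor$, then $\max\pr(G=0)\to1$, although for large $n$ every $\gamma$-divisible design has $\ep G\ge e^{0.01\gamma}$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:block}. \end{proof}

The design has many layers, each consisting of about $k/2$ blocks of tests. Each item has one of $k^3$ types. Its type determines one block in each layer, and it chooses its tests at random inside those blocks. The number of defectives of other types in a block is approximately $\po(2)$. The mean of $G$ is dominated by the possibility that a type meets unusually crowded blocks in many layers. With only $k^3$ types, this typically happens to none of them, and the arithmetic mean over block loads is replaced by a geometric mean.

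It is not obvious that this geometric mean is small enough to beat the uniform design. This is the content of the next lemma, in which
\[
\psi(\ell)=(\ell+1)\log(\ell+1)-\ell\log\ell,\qquad\psi(0)=0 .
\]

\begin{lemma}\label{lem:number}
If $P\sim\po(2)$, then $\ep\psi(P)<1.6697$, whereas $1+\log2>1.6931$.
\end{lemma}
\begin{proof}
For $\ell=1,\ldots,8$ the terms $\pr(P=\ell)\psi(\ell)$ are, to six decimal places,
\[
\begin{array}{llll}
0.375229,&0.516857,&0.405887,&0.225740,\\
0.097563,&0.034535,&0.010360,&0.002698,
\end{array}
\]
with sum less than $1.66888$. The term with $\ell=9$ is less than $0.000621$. Since $\psi$ is concave, $\psi(\ell+1)/\psi(\ell)\le(\ell+1)/\ell$, so each later term is at most $2/9$ times its predecessor. The terms with $\ell\ge9$ therefore sum to less than $0.0008$.
\end{proof}

Confining an item to a block is familiar from blocked Bloom filters \cite{pss}, where it is done for speed and increases the mean false positive rate. The calculation inside one block resembles the analysis of constant-weight codes for a fixed number of defectives by D'yachkov {\em et al.} \cite{dvps}. The new feature here is that sharing blocks across layers gives a saving which persists as $k\to\infty$.

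\section{Implications for group testing algorithms}\label{sec:implications}

Fix an error probability $\delta\in(0,1)$ and put $m=-\log(1-\delta)$. The Poisson heuristic predicts that COMP needs $T_0=\gamma k(n/m)^{1/\gamma}$ tests. Let $T_{\rm COMP}$ be the least $T$ for which some $\gamma$-divisible design has $\pr(G=0)\ge1-\delta$.

\begin{corollary}
Suppose that $k\to\infty$ and $T_0\le n^{1-\epsilon}$ for some fixed $\epsilon>0$. Then
\[
\frac{T_{\rm COMP}}{T_0}\ \begin{cases}
\to1/2&\mbox{if }\gamma=2,\\
\to1&\mbox{if }3\le\gamma=o(\log k/\log\log k),\\
\le0.98\mbox{ for large }n&\mbox{if }C\log k\le\gamma\le(\log n)/C.
\end{cases}
\]
\end{corollary}
\begin{proof}
The best success probability is non-decreasing in $T$, since we may add empty tests. If $T=\lceil\gamma k(n/m')^{1/\gamma}\rceil$ then $\mu\to m'$. The first two cases follow from Theorems \ref{thm:two} and \ref{thm:poisson}, with $m'$ on either side of $4m$ and of $m$ respectively. In the third, $T=\lfloor0.98T_0\rfloor$ gives $\lambda\le2e^{-C}\le1/C$ and $\mu=O(e^{0.0203\gamma})$, so the first part of Theorem \ref{thm:block} applies.
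\end{proof}

Next we turn to the fixed-budget form of the conservative two-stage algorithm, as considered in \cite[Section 4]{ydj}. A $\gamma$-divisible first stage of $T_1$ tests is followed by at most $T_2$ individual tests, and the algorithm succeeds if $k+G\le T_2$. Let $T_{\rm two}$ be the least value of $T_1+T_2$ which allows success with probability at least $1-\delta$. Put $\lambda_*=(k/n)^{1/(\gamma+1)}$. Regarding $\mu$ as a function of $T$, calculus gives
\begin{equation}\label{eq:tau}
\tau:=\min_{T>0}\,\big(T+\mu(T)\big)=(\gamma+1)k/\lambda_*,
\end{equation}
with the minimum at $T=\gamma k/\lambda_*$, where $\mu=k/\lambda_*$.

\begin{corollary}
Suppose that $k\to\infty$ and $k\le n^{1-\epsilon}$ for some fixed $\epsilon>0$. If $3\le\gamma=o(\log k/\log\log k)$, then $T_{\rm two}/\tau\to1$. If $C\log k\le\gamma\le(\log n)/C$ with $C$ a sufficiently large constant, then $T_{\rm two}\le0.98\tau$ for large $n$.
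\end{corollary}
\begin{proof}
In the first range $\lambda_*\to0$, so $k=o(\tau)$, and Lemma \ref{lem:uniform} with $T_1=\lceil\gamma k/\lambda_*\rceil$ gives the upper bound. Conversely, suppose that $T_1+T_2\le(1-\eta)\tau$. By \eqref{eq:tau}, $\mu(T_1)\ge\tau-T_1\to\infty$. If $\mu(T_1)>2\tau$, add empty tests until $\mu$ first drops to at most $2\tau$. It then still exceeds $\tau$, and there are at most $\tau$ tests. Since $2\tau\le n^{1-\epsilon/2}$, the second part of Theorem \ref{thm:poisson} shows that with high probability $G\ge(1-\eta/2)(\tau-T_1)>T_2$.

In the second range $\lambda_*\le e^{-C/2}$. Take $T_1=\lceil0.979\gamma k/\lambda_*\rceil$, so that $\lambda\le1/C$ and $\mu\le e^{0.0213\gamma}k/\lambda_*$. By Theorem \ref{thm:block} we may take $T_2=\lfloor2k/\lambda_*\rfloor$, and then $T_1+T_2\le0.98\tau$ for large $\gamma$.
\end{proof}

\begin{remark}
Suppose that $\log k=o(\gamma)$ and $\gamma=o(\min(k,\log n))$. If $T_1\le(1-\eta)\tau$, then padding to $\lfloor(1-\eta)\tau\rfloor$ tests and applying Proposition \ref{prop:mean} gives $\ep G\ge\tau e^{\eta\gamma-o(\gamma)}$. So every conservative algorithm with a $\gamma$-divisible first stage uses at least $(1-o(1))\tau$ tests on average. A fixed budget which almost always suffices can thus be smaller, by a constant factor, than the least possible expected number of tests.
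\end{remark}

\section{Conclusion}\label{sec:conc}

We have shown that whether overdispersion of $G$ can be exploited depends on the number of tests per item. Under the stated conditions on $T$, it can be for $\gamma=2$, it cannot be for $3\le\gamma=o(\log k/\log\log k)$, and it can be again for $C\log k\le\gamma\le(\log n)/C$. Three questions remain. A factor of about $\log\log k$ separates the last two ranges. We have no reason to think that the constant $0.98$ is optimal. Finally, our construction needs $\lambda$ to be small, so it does not decide whether clustering helps in unconstrained testing, where about half of the tests are positive.

\appendix

\section{Proof of Proposition \ref{prop:mean}}\label{app:mean}

\begin{proof}
Split at level $\xi$, which cannot increase $G$. Let $\GG$ consist of the items all of whose tests now have size at least $1/\xi$. At most $(1+\xi)T/\xi\le2\xi n$ items are excluded.

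Fix $x\in\GG$. It is non-defective with probability $1-k/n\ge1-\xi$. Given this, we can couple $\KK$ to contain $k$ independent uniform draws from the other $n-1$ items. A draw lies in test $t\in S_x$ with probability $q_t=(d_t-1)/(n-1)$. Here $q_t\ge(1-\xi)d_t/n$, and $kq_t\le2\lambda/\xi\le u$, where $u=2\xi$.

We claim that, for $\ell\le k$ and $S\subseteq S_x$, the first $\ell$ draws meet every test in $S$ with probability at least
\[
\phi_\ell(S)=(\ell)_{|S|}\prod_{t\in S}(1-u)q_t ,
\]
where $(\ell)_j$ is the falling factorial. This is clear for $\ell=0$. Adding a test to $S$ multiplies $\phi_{\ell-1}(S)$ by at most $u$, and $u^j+j(1-u)u^{j-1}\le1$ for all $j\ge0$. Hence for every $J\subseteq S$,
\[
\phi_{\ell-1}(S\setminus J)\ge\phi_{\ell-1}(S)+(1-u)\sum_{t\in J}\phi_{\ell-1}(S\setminus\{t\}).
\]
Let $J$ be the part of $S$ met by the first draw, and take expectations. The right side becomes $\phi_\ell(S)$, because $(\ell)_j=(\ell-1)_j+j(\ell-1)_{j-1}$. The claim follows by induction.

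Since $(k)_j\ge((1-\xi)k)^j$ for $j\le\gamma$, item $x$ intrudes with probability at least $(1-\xi)\prod_{t\in S_x}\pi d_t$, where $\pi=(1-4\xi)k/n$. Lemma \ref{lem:convex} and the arithmetic--geometric mean inequality now give
\[
\ep G\ge(1-\xi)(1-2\xi)\,n\left(\frac{(1-4\xi)(1-2\xi)}{1+\xi}\,\lambda\right)^\gamma\ge\mu e^{-20\gamma\xi}.\qedhere
\]
\end{proof}

\section{Tools for the converse results}\label{app:tools}

From now on $\pi=(k-k^{2/3})/n$ and $p=1-e^{-\pi}$. In the {\em Poisson model}, whose law we denote by $\pr_*$, the items $y$ carry independent variables $N_y\sim\po(\pi)$, and $y$ is defective when $N_y\ge1$. Let $D_\sigma$ count the selected disguised items. Unlike $G_\sigma$, it is increasing in the defective set.

\begin{lemma}\label{lem:transfer}
For every design, every $\sigma$ and every integer $g\ge0$,
\[
\pr(G_\sigma\le g)\le\pr_*(D_\sigma\le g)+\frac{(g+1)k}{n-k+1}+k^{-1/3}.
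\]
\end{lemma}
\begin{proof}
Fix the selected items. If $G_\sigma\le g<D_\sigma$, then some selected $x\in\KK$ is disguised. The set $\KK\setminus\{x\}$ gives the same outcomes as $\KK$, so it has at most $g+1$ selected intruding items, of which $x$ is one. Each $(k-1)$-set therefore arises from at most $g+1$ sets $\KK$. The event thus has probability at most $(g+1)\binom n{k-1}/\binom nk$, which is the second term.

By Chebyshev's inequality, the Poisson model has more than $k$ defectives with probability at most $k^{-1/3}$. Otherwise its defective set can be coupled to lie inside $\KK$, and we use monotonicity of $D_\sigma$.
\end{proof}

Let $\EE$ be an event determined by the defective set and by further independent randomness. We write $\EE_z$ for the event that $\EE$ holds after $z$ is added to the defective set.

\begin{lemma}\label{lem:bessel}
If $\pr_*(\EE)\ge\delta$, then all but at most $1/(\pi\delta^2)$ items $z$ satisfy $\pr_*(\EE_z)>\delta/2$. We call such items {\em safe} for $\EE$.
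\end{lemma}
\begin{proof}
The covariance of $N_z$ with the indicator of $\EE$ is $\pi(\pr_*(\EE_z)-\pr_*(\EE))$. The variables $(N_z-\pi)/\sqrt\pi$ are orthonormal, so Bessel's inequality gives $\sum_z\pi(\pr_*(\EE_z)-\pr_*(\EE))^2\le1/4$.
\end{proof}

Finally we recall the local Stein--Chen bound (\cite{agg89}, \cite[Theorem 1.A]{bhj}). Let $W=\sum_\alpha I_\alpha$ be a finite sum of indicators with means $p_\alpha$. Let $\sim$ be a symmetric relation between distinct indices, such that each $I_\alpha$ is independent of the family of all other indicators not related to it. Then the total variation distance between $W$ and $\po(\ep W)$ is at most $\sum_\alpha p_\alpha^2+\sum_{\alpha\sim\alpha'}(p_\alpha p_{\alpha'}+\ep I_\alpha I_{\alpha'})$, the last sum being over ordered pairs. Our indicators will be non-negatively correlated, in which case
\begin{equation}\label{eq:stein}
d_{TV}(W,\po(\ep W))\le\ep W\,\max_\alpha p_\alpha+2\Delta,\qquad\mbox{where }\Delta=\sum_{\alpha\sim\alpha'}\ep I_\alpha I_{\alpha'} .
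\end{equation}

\section{Proof of Theorem \ref{thm:two}}\label{app:two}

\begin{proof}
{\bf Construction.} Fix $\eta\in(0,1)$. Form $B=\lfloor(1-\eta)T^2/(2n)\rfloor$ disjoint blocks of $b=\lfloor T/B\rfloor$ tests, and share the items as equally as possible between the blocks. Then $B\sim2(1-\eta)k^2/m$, both $b$ and $n/B$ tend to infinity, and $B\binom b2\sim n/(1-\eta)$. So each item can be given its own pair of tests within its block. If the defectives lie in different blocks then $G=0$, and this has probability at least
\[
\prod_{i<k}\left(1-\frac{i\lceil n/B\rceil}{n-k}\right)\to\exp\left(-\frac m{4(1-\eta)}\right).
\]
Now let $\eta\to0$.

\medskip\noindent
{\bf Converse.} By Lemma \ref{lem:transfer} it suffices to bound $\pr_*(\EE)$, where $\EE=\{D_1=0\}$. Passing to a subsequence, we may assume that $\pr_*(\EE)\ge\delta$ for a fixed $\delta>0$. If $S_x\subseteq S_z$ for some $x\ne z$, then $z$ is not safe. So the safe items have distinct sets of tests, and at most $T+1$ of them lie in fewer than two tests. By Lemma \ref{lem:bessel}, the other safe items are the edges of a simple graph on the $T$ tests, and there are $(1-o(1))n$ of them.

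Say that two edges {\em conflict} if their union contains a third edge. Let $c(z)$ be the number of edges conflicting with $z$, and let $W_0$ count the conflicting pairs of defective edges. On $\EE$ we have $W_0=0$. Also $\delta/2<\pr_*(\EE_z)\le e^{-\pi c(z)}$, so $pc(z)\le\log(2/\delta)$. Since $\sum_zp^2c(z)=2\ep W_0$,
\[
\var(W_0)\le\ep W_0+\sum_zp^3c(z)^2\le(1+2\log(2/\delta))\,\ep W_0 .
\]
As $\pr_*(W_0=0)\ge\delta$, Chebyshev's inequality forces $\ep W_0=O(1)$. Hence only $O(nk^{-1/2})$ edges have $pc(z)>k^{-1/2}$. Delete these, and then repeatedly delete all edges at any vertex of degree less than $\sqrt{n/T}$. This removes at most $\sqrt{nT}=o(n)$ further edges.

Let $d_t$ now denote degree in the remaining graph, and let $W$ count its conflicting pairs of defective edges. An edge $st$ is covered by $(d_s-1)(d_t-1)=(1-o(1))d_sd_t$ pairs of other edges, and each pair covers at most four edges in this way. By Lemma \ref{lem:convex} and the arithmetic--geometric mean inequality,
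\[
\ep W\ge\frac{1-o(1)}4\sum_{{\rm edges}\ st}(pd_s)(pd_t)\ge\frac m4-o(1).
\]
Relate two conflicting pairs when they share an edge. Then $\Delta\le2k^{-1/2}\ep W\to0$, so \eqref{eq:stein} gives $\pr_*(\EE)\le\pr_*(W=0)\le e^{-m/4}+o(1)$.
\end{proof}

\section{Proof of Proposition \ref{prop:thin}}\label{app:thin}

We first turn a lower bound on the success probability into a crude upper bound on an expected count, valid once a few items are discarded. The argument passes to a maximal heavy set and applies a moment bound to its extensions. This idea comes from the theory of robust sunflowers \cite{alwz,rossman}.

\begin{lemma}\label{lem:crude}
Consider a $\gamma$-divisible design with $\pi d_t\le1$ for all $t$. Suppose that $\pr_*(D_\sigma\le g)\ge2^g\delta>0$, and let $w\ge20\gamma/\delta$. Then there is a set $\mathcal S$ containing all but at most $1/(\pi\delta^2)$ items such that
\begin{equation}\label{eq:crude}
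\sum_{x\in\mathcal S}\sigma\sum_{\PP}\prod_{J\in\PP}\pi(d_J-1)\le4w(2\gamma w)^\gamma,
\end{equation}
where $\PP$ runs over the partitions of $S_x$ into non-empty sets.
\end{lemma}
\begin{proof}
Give each item an independent $\po(\sigma/2)$ variable, and call the item {\em flagged} if this is positive. Let $\EE$ be the event that no flagged item is disguised. Flagging is dominated by selecting and then tossing a fair coin, so $\pr_*(\EE)\ge\delta$. Let $\mathcal S$ be the set of safe items from Lemma \ref{lem:bessel}.

A {\em token} is either the flag of an item, or a pair $(y,J)$ with $y$ an item and $\emptyset\ne J\subseteq S_y$. Since $(1+1/(2\gamma))^\gamma-1<1$, we can split $N_y$ to obtain independent variables $N_{(y,J)}\sim\po(\pi(2\gamma)^{-|J|})$ with $\sum_JN_{(y,J)}\le N_y$. So every token $v$ carries an independent Poisson variable $N_v$. Put $u_v=\ep N_v/w$, and $u(F)=\prod_{v\in F}u_v$.

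A {\em certificate} for $x\in\mathcal S$ consists of the flag of $x$ together with tokens $(y,J)$, each with $y\ne x$, whose sets $J$ partition $S_x$. For a set $Q$ of tokens let
\[
b(Q)=\sum_{E\supseteq Q}u(E\setminus Q),
\]
summed over all certificates $E$ for all items of $\mathcal S$. The left side of \eqref{eq:crude} is at most $2w(2\gamma w)^\gamma b(\emptyset)$, so it suffices to show that $b(\emptyset)<2$.

The certificates for one item $x$ contribute at most $1$ to $b(Q)$. Indeed, if $Q$ leaves $i$ tests of $S_x$ unused, then these have at most $\gamma^i$ partitions, and each partition contributes at most $(2\gamma)^{-i}$ because $\pi d_J\le1$.

Suppose that $b(\emptyset)\ge2$, and take $Q$ maximal under inclusion with $b(Q)\ge2$. By the previous paragraph $Q$ contains no flag. Let $z\in\mathcal S$ have a certificate containing $Q$, so that every test appearing in $Q$ contains $z$. Let $\mathcal F$ consist of the sets $E\setminus Q$, where $E\supseteq Q$ is a certificate for an item other than $z$, and put
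\[
Z=\sum_{F\in\mathcal F}\prod_{v\in F}\frac{N_v}w .
\]
Then $\ep Z=\sum_Fu(F)\ge1$. We have $\ep(N_v/w)^2=u_v^2(1+1/(wu_v))$ and $|F|\le\gamma+1$, so the maximality of $Q$ gives
\begin{align*}
\var(Z)&=\sum_{F,F'\in\mathcal F}u(F)\sum_{\emptyset\ne I\subseteq F\cap F'}w^{-|I|}u(F'\setminus I)
\le\sum_{F\in\mathcal F}u(F)\sum_{\emptyset\ne I\subseteq F}w^{-|I|}\,b(Q\cup I)\\
&\le2\left((1+1/w)^{\gamma+1}-1\right)\ep Z\le\frac{8\gamma}w\,\ep Z .
\end{align*}
Hence $\pr_*(Z=0)\le8\gamma/w<\delta/2$. If $Z>0$, then there is a flagged item $x\ne z$, each of whose tests contains either $z$ or a defective other than $x$. So $\pr_*(\EE_z)<\delta/2$, which is impossible since $z$ is safe.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:thin}]
Put
\[
w=\lceil(\log k)^3\rceil,\qquad A=k^{\epsilon/(2\gamma)},\qquad H=4\gamma w(4\gamma w)^\gamma .
\]
By \eqref{eq:range} we have $\lambda\le k^{-\epsilon/\gamma}$, $\pi\le n^{-\epsilon}$ and $d=n\gamma/T\ge n^\epsilon$, and therefore
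\begin{equation}\label{eq:sizes}
\gamma^2/w\to0,\qquad H=k^{o(1)},\qquad A\to\infty,\qquad Aw^4\lambda\to0 .
\end{equation}
All error terms below are uniform over items and tests, and $n$ is large.

\medskip\noindent
{\bf 1. Refining the design.}
Split at level $1/w$, and call the resulting tests {\em original}. Every test $t$ will have a fixed {\em initial size} $a_t$, which is its size when created, and a current size $d_t$. As long as two distinct tests satisfy
\begin{equation}\label{eq:merge}
d_{st}>\max\{A\pi a_sa_t,\ w^2\},
\end{equation}
remove their common items from both, and make these items a new test. Each such {\em move} refines the design and reduces $|S_x|$ by one for every item moved. So the process stops, and each item $x$ is moved some number $j_x\le\gamma$ of times.

From now on $S_x$, $d_t$ and $D_\sigma$ refer to the final design, and $S_x^0$ is the set of original tests which initially contained $x$. We write
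\[
\lambda_t=\pi d_t,\qquad\lambda(S)=\prod_{t\in S}\lambda_t,\qquad m_x=\sigma\lambda(S_x).
\]
No test is ever larger than $2wd$, so $\lambda_t\le2w\lambda\le1$. By \eqref{eq:merge}, and by counting the items removed and added in each move,
\begin{equation}\label{eq:account}
\prod_{t\in S_x}\pi a_t\ge A^{j_x}\prod_{t\in S^0_x}\pi a_t,\qquad\sum_t(a_t-d_t)=2\sum_xj_x,\qquad\sum_ta_t\le2\gamma n .
\end{equation}
By Lemma \ref{lem:transfer}, and since refining cannot increase $D_\sigma$, it suffices to bound $\pr_*(D_\sigma\le g)$. Passing to a subsequence, we may assume that this probability is at least $2^g\delta$ for a fixed $\delta>0$. Then Lemma \ref{lem:crude} applies to the final design.

\medskip\noindent
{\bf 2. Discarding a few items.}
The items discarded here remain in the design, but we will not ask whether they are disguised. Let $\GG_0$ consist of those $x\in\mathcal S$ such that
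\[
a_t\ge d/w\mbox{ for all }t\in S_x^0\qquad\mbox{and}\qquad d_t\ge a_t/w\mbox{ for all }t\in S_x .
\]
Each of these two conditions excludes at most $2\gamma n/w$ items. If $x\in\GG_0$ and $t\in S_x$, then $a_t\ge w^2$ whether $t$ is original or new, so $d_t\ge w$. For any item $z$ put
\[
\beta(z)=\sum_{x\in\GG_0\setminus\{z\}:\ S_x\cap S_z\ne\emptyset}\sigma\lambda(S_x\setminus S_z).
\]
Using $d_t-1\ge d_t/2$ in \eqref{eq:crude}, we obtain
\[
\sum_{x\in\GG_0}m_x\le H\qquad\mbox{and}\qquad\pi\sum_z\beta(z)\le H .
\]
The first bound uses the partition into singletons. For the second, at most $d_J-1$ items $z\ne x$ have $S_x\cap S_z=J$. We use the partition of $S_x$ into $J$ and singletons, noting that each partition arises from at most $\gamma$ sets $J$.

Let $\GG_1$ consist of those $x\in\GG_0$ such that
\begin{equation}\label{eq:caps}
m_x\le wH/n\qquad\mbox{and}\qquad\beta(x)\le wH/k .
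\end{equation}
By Markov's inequality, $n_1=|\GG_1|$ satisfies $n-n_1=O(\gamma n/w)=o(n/\gamma)$.

\medskip\noindent
{\bf 3. The mean survives.}
Lemma \ref{lem:convex}, applied to the original tests, gives
\[
\sum_{x\in\GG_1}\sum_{t\in S_x^0}\log(\pi a_t)\ge n_1\gamma\log\frac{\pi\gamma n_1}{(1+1/w)T}=n_1(\gamma\log\lambda-o(1)).
\]
Since $d_t\log(a_t/d_t)\le a_t-d_t$, it follows from \eqref{eq:account} that
\[
\sum_{x\in\GG_1}\log\lambda(S_x)\ge n_1(\gamma\log\lambda-o(1))+(\log A-2)\sum_{x\in\GG_1}j_x-2\gamma(n-n_1).
\]
The second term is non-negative and the third is $o(n)$. By the arithmetic--geometric mean inequality, $\sum_{x\in\GG_1}m_x\ge(1-o(1))\sigma\mu$. Each summand is $o(1)$ by \eqref{eq:caps}, so we can choose $\GG\subseteq\GG_1$ with
\begin{equation}\label{eq:total}
\sum_{x\in\GG}m_x\to m .
\end{equation}

\medskip\noindent
{\bf 4. Pairs of tests.}
Let $x\in\GG$. Its original tests have $\pi a_t\ge\lambda/(2w)$, so by \eqref{eq:account} and \eqref{eq:caps},
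\[
\frac{wH}n\ge m_x\ge\sigma A^{j_x}\left(\frac\lambda{2w^2}\right)^\gamma .
\]
Thus $A^{j_x}\le k^{o(1)}$, that is, $j_x=o(\gamma)$. Each $t\in S_x$ descends from at most $j_x+1$ of the original tests of $x$, so repeated use of \eqref{eq:merge} gives $\pi a_t\ge(\lambda/(2w))^{j_x+1}$. Since $\lambda\ge(m/(2n))^{1/\gamma}$, we deduce that $\lambda_t\ge\lambda n^{-o(1)}$, and hence that
\begin{equation}\label{eq:lower}
d_t\ge n^{\epsilon-o(1)}\qquad\mbox{and}\qquad\lambda_t\ge n^{-1/3-o(1)} .
\end{equation}
This is the only place where we use $\gamma\ge3$.

In what follows we consider only tests containing an item of $\GG$. Put
\[
c_{st}=\frac{\pi d_{st}}{\lambda_s\lambda_t},\qquad\mbox{so that}\qquad c_{st}\lambda_t=\frac{d_{st}}{d_s}\quad\mbox{and}\quad c_{tt}=\frac1{\lambda_t}.
\]
Call a pair of distinct tests {\em thin} if $d_{st}\le w^2$. No further move is possible, so a pair of distinct tests which is not thin has $c_{st}\le Aw^2$. For a thin pair, \eqref{eq:lower} gives
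\begin{equation}\label{eq:thinpair}
c_{st}\lambda_t\le n^{-\epsilon+o(1)}\qquad\mbox{and}\qquad c_{st}\le kn^{-1/3+o(1)} .
\end{equation}
In view of \eqref{eq:sizes}, there is $\kappa=o(\gamma^{-2})$ such that $\lambda_t\le\kappa$ for all $t$ and $c_{st}\lambda_t\le\kappa$ for all $s\ne t$.

\medskip\noindent
{\bf 5. Poisson approximation.}
A {\em witness} $\alpha$ consists of an {\em owner} $x\in\GG$ and, for each $t\in S_x$, a {\em member} $z_t$ of test $t$. The members must be distinct from each other and from $x$. Let $I_\alpha$ indicate that the owner is selected and all the members are defective, and let $W=\sum_\alpha I_\alpha$. As $d_t\ge w$, item $x$ owns $(1-O(\gamma^2/w))\prod_{t\in S_x}d_t$ witnesses. Also $(p/\pi)^\gamma\to1$. Hence $\ep W\to m$ by \eqref{eq:total}, and $\max_\alpha p_\alpha\le wH/n\to0$.

Relate two witnesses when they have the same owner or a member in common. We have $D_\sigma\ge W$ unless two witnesses with the same owner both occur, which has probability at most $\Delta$. By \eqref{eq:stein}, it only remains to show that $\Delta\to0$.

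Two witnesses $(x,(z_s))$ and $(x',(z'_t))$ determine a matching $M=\{(s,t):z_s=z'_t\}$ between $S_x$ and $S_{x'}$. Given $x$, $x'$ and $M$, there are at most $d_{st}$ choices of member for a matched pair, and at most $d_t$ for an unmatched test. So these pairs of witnesses contribute to $\Delta$ at most
\begin{equation}\label{eq:term}
m_xm_{x'}\prod_{(s,t)\in M}c_{st}\quad\mbox{if }x\ne x',\qquad\qquad m_x\lambda(S_x)\prod_{(s,t)\in M}c_{st}\quad\mbox{if }x=x' .
\end{equation}
If $x\ne x'$ then $M$ is non-empty, and if $x=x'$ then $M$ is not the identity on $S_x$. Given $x$ and $x'$ there are at most $(\gamma+1)^\gamma=k^{o(1)}$ matchings. We note that $(Aw^2)^\gamma\le k^{1/2+o(1)}$, and consider four cases.

\begin{enumerate}
\item[(a)] {\em $x=x'$.} Each test $t$ of the second witness gives a factor $1$ if it is matched to itself, $c_{st}\lambda_t\le\kappa$ if it is matched to $s\ne t$, and $\lambda_t\le\kappa$ if it is unmatched. The total is at most $\sum_xm_x((1+\gamma\kappa)^\gamma-1)=o(1)$.

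\item[(b)] {\em $x\ne x'$, and $M$ has a pair $(t,t)$ but no thin pair.} Then $S_x$ meets $S_{x'}$, and \eqref{eq:term} is at most $(Aw^2)^\gamma m_x\,\sigma\lambda(S_{x'}\setminus S_x)$. By \eqref{eq:caps}, the total is at most $k^{1/2+o(1)}\sum_xm_x\beta(x)\le k^{-1/2+o(1)}$.

\item[(c)] {\em $x\ne x'$, and $M$ either is a single thin pair, or has no thin pair and no pair $(t,t)$.} The product in \eqref{eq:term} is then at most $(Aw^2)^\gamma\sum_{s\in S_x,t\in S_{x'}}c_{st}$. By \eqref{eq:caps},
\[
\sum_{x,x'\in\GG}m_xm_{x'}\sum_{s\in S_x,\,t\in S_{x'}}c_{st}\le\left(\frac{wH}n\right)^2\sum_{s,t}d_sd_tc_{st}\le\left(\frac{wH}n\right)^2\frac{n\gamma^2}\pi=k^{-1+o(1)},
\]
since $d_sd_tc_{st}=d_{st}/\pi$. The total is again at most $k^{-1/2+o(1)}$.

\item[(d)] {\em $x\ne x'$, and $M$ consists of a thin pair $(s_0,t_0)$ and a non-empty matching $M'$.} Let $J$ be the set of second coordinates of $M'$. We rewrite \eqref{eq:term} as
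\[
m_x\left(\prod_{(s,t)\in M'}\frac{d_{st}}{d_s}\right)\Big(\sigma\lambda(S_{x'}\setminus J)\,c_{s_0t_0}\Big).
\]
Fix $x$, $s_0$ and $M'$. We sum the last bracket over $x'\in\GG$ with $J\subseteq S_{x'}$, and over those $t_0\in S_{x'}\setminus J$ for which $(s_0,t_0)$ is thin. If there is any such $x'$, choose one and call it $y$. Since $\sigma\lambda(S_y\setminus J)\le\lambda_{t_0}$, the first bound in \eqref{eq:thinpair} shows that $y$ contributes at most $\gamma n^{-\epsilon+o(1)}$. Every other $x'$ shares the non-empty set $J$ with $y$, and has $\lambda(S_{x'}\setminus J)\le\lambda(S_{x'}\setminus S_y)$. By the second bound in \eqref{eq:thinpair}, these items together contribute at most $\gamma\beta(y)kn^{-1/3+o(1)}\le n^{-1/3+o(1)}$.

Finally $\sum_td_{st}\le\gamma d_s$, so the first bracket sums over $M'$ to at most $(1+\gamma)^\gamma$. There are at most $\gamma$ choices of $s_0$, and so the total is at most $n^{-\min(\epsilon,1/3)+o(1)}$.
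\end{enumerate}
These cases are exhaustive, so $\Delta\to0$ as required.
\end{proof}

\section{Proof of Theorem \ref{thm:block}}\label{app:block}

\begin{proof}
Fix an integer $r$ such that $e\sqrt{r'}\le e^{0.0003r'}$ for all $r'\ge r$. Since $\gamma\to\infty$, we can write $\gamma=r_1+\cdots+r_L$ with $r\le r_j\le2r$. Put $B=\lceil k/2\rceil$ and $q=\lfloor T/(B\gamma)\rfloor$. If $C$ and $k$ are large, then
\begin{equation}\label{eq:q}
q-1\ge\frac k{B\lambda}-2\ge\frac2\lambda\,e^{-0.0003}.
\end{equation}

Layer $j$ consists of $B$ blocks of $qr_j$ tests each, so that $Bq\gamma\le T$ tests are used in all. We make the following choices uniformly and independently. Each item chooses one of $k^3$ types. Each type chooses one block in every layer. In each layer $j$, each item chooses $r_j$ distinct tests in the block of its type.

Condition on $\KK$ and on the types of all the items. With probability at least $1-1/k$ the defectives have distinct types, and we assume this. For a type $h$, let $P_{hj}$ count the defectives of other types which use the same block as $h$ in layer $j$. For fixed $h$ these variables are independent, and each is stochastically dominated by $P'\sim\bin(k,2/k)$.

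The function $\psi$ is non-negative and increasing, and $e^{\psi(\ell)}\le e(\ell+1)$. Hence $\ep e^{\psi(P')}\le3e$, and by Lemma \ref{lem:number} and uniform integrability, $\ep\psi(P')<1.6697$ for large $k$. The Chernoff bound therefore gives a constant $c>0$, depending only on $r$, such that
\begin{equation}\label{eq:typical}
\sum_{j=1}^Lr_j\psi(P_{hj})\le1.67\gamma
\end{equation}
fails with probability at most $e^{-c\gamma}$. If $C\ge4/c$, then \eqref{eq:typical} holds for all $k^3$ types with probability at least $1-1/k$.

Condition on such a choice of blocks, and on the tests of the defectives. In layer $j$, the block of type $h$ is used by at most $P_{hj}+1$ defectives, so it has at most $(P_{hj}+1)r_j$ positive tests. The entropy bound for binomial coefficients, and the inequality $r_j!\le e\sqrt{r_j}(r_j/e)^{r_j}$, give
\[
\binom{(\ell+1)r_j}{r_j}\le e^{r_j\psi(\ell)},\qquad\qquad\binom{qr_j}{r_j}\ge\frac{((q-1)r_j)^{r_j}}{r_j!}\ge\left((q-1)e^{0.9997}\right)^{r_j}.
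\]
By \eqref{eq:q} and \eqref{eq:typical}, a non-defective of type $h$ intrudes with conditional probability at most
\[
\prod_{j=1}^L\binom{(P_{hj}+1)r_j}{r_j}\Big/\binom{qr_j}{r_j}\le\left(\frac\lambda2\,e^{1.67-0.9994}\right)^\gamma\le\lambda^\gamma e^{-0.0225\gamma}.
\]
Markov's inequality now gives $\pr(G>\mu e^{-0.022\gamma})\le2/k+e^{-0.0005\gamma}\to0$, which proves the first part.

In the second part $\lambda\le2e^{-C}\le1/C$ and $\mu=(1+o(1))\,0.98^{-\gamma}$, where $0.0202<-\log0.98<0.0203$. So $\mu e^{-0.022\gamma}\to0$, and the first part gives $\max\pr(G=0)\to1$. Moreover $\gamma/k\le1/C$, and $T/n\to0$ because $k\le n^{1/C^2}$. For large $C$ we may therefore apply Proposition \ref{prop:mean} with $\xi\le1/2000$, and conclude that $\ep G\ge\mu e^{-0.01\gamma}\ge e^{0.01\gamma}$ for every design.
\end{proof}

\end{document}
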